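# Optimal Low-Rank Stochastic Gradient Estimation with an Unknown Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank gradient estimators save memory in large language model (LLM) training by computing only an $m\times r$ sketch of each $m\times n$ gradient. Li et al. (2026) found the unbiased rank-$r$ projection of least mean squared error (MSE), assuming that the second-moment matrix of the gradient is known. That matrix is built from the full gradients which the method is meant to avoid. We remove the assumption and determine what its removal costs. Our samplers see only their own sketches, are exactly unbiased in every round, and allow any bounded, adaptively generated gradient sequence. Let $2\le r\le n/2$ and $N=n^3/r^2$. For the symmetric projections used by Li et al., the minimax total excess MSE over $T$ rounds is of exact order $(n/r)\min\{T,N^{1/3}T^{2/3}\}$. If the sketching and lifting matrices may differ, it falls to $(n/r)\min\{T,\sqrt{NT}\}$, up to one logarithmic factor. Both lower bounds hold for i.i.d. rank-one gradients. Thus symmetry, which costs nothing when the second moment is known, is polynomially suboptimal when it must be learned.

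**Keywords:** stochastic gradient estimation, low-rank projection, online variance reduction, minimax regret

## 1. Introduction

Gradients, optimizer states and stored activations account for much of the memory used in LLM training. One remedy is to draw a thin matrix $V\in\mathbb R^{n\times r}$ and differentiate the loss at $\Theta+BV^\top$ with respect to $B$. This produces the sketch $GV$ of the stochastic gradient $G\in\mathbb R^{m\times n}$ without forming $G$. The lifted matrix $GVV^\top$ is unbiased whenever $\mathbb E[VV^\top]=I_n$.

The law of $V$ determines the error of this estimator. The main theorem of Li et al. (2026, Theorem 3) identifies the best law in terms of $\Sigma=\mathbb E[G^\top G]$. It samples eigenvectors of $\Sigma$ with probabilities proportional to the square roots of their eigenvalues, capped at one. The resulting second moment can be smaller than that of isotropic sampling by a factor as large as $n/r$.

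To use the theorem one must know $\Sigma$, including its eigenvectors. Li et al. suggest a rough estimate from warm-up samples, but give no guarantee for it. Obtaining one is difficult for three reasons. Only sketches are observed. The optimal law rarely looks at directions that it believes to be weak, and it pays heavily when that belief is wrong. Finally, $\Sigma$ changes during training, in response to the sampler's own outputs.

We show that the optimal value can nevertheless be approached with no knowledge of $\Sigma$, and we determine how fast. The measure of performance is the *regret*: the total second moment over $T$ rounds, minus that of the optimal law for the average second-moment matrix. With $N=n^3/r^2$, the results are these.

- **Symmetric projections.** Within the class of Li et al., the minimax regret is of order $(n/r)\min\{T,N^{1/3}T^{2/3}\}$. The upper and lower bounds agree up to absolute constants (Theorem 1).
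- **A faster estimator with the same sketch size.** We add a zero-mean perturbation to the sketching matrix and leave the lifting matrix alone. This gives regret $O\big((n/r)\sqrt{NT}\log(e+T/N)\big)$, which no sequence of symmetric projections can match for large $T/N$ (Theorem 2).
- **A limit for all linear estimators.** Every unbiased linear rank-$r$ sampler has worst-case regret $\Omega\big((n/r)\min\{T,\sqrt{NT}\}\big)$, so only the logarithm remains open (Theorem 2).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the learning rule shared by both samplers, Section 5 states the theorems and constructions, and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Three lines of research bear on this problem.

**Optimal unbiased low-rank approximation.** Wang et al. (2018) sample the singular components of a gradient with optimized probabilities. Benzing et al. (2019) found the minimum-variance unbiased rank-$r$ approximation of a given matrix, and Barnes et al. (2025) simplified the sampler. Li et al. (2026) solve the corresponding problem for projections $VV^\top$. Bakong et al. (2026, Proposition 3.3) allow nonsymmetric sketches and a weighted error. Li, Zhang and Fang (2026) combine principal and random subspaces of the observed activations, and Liu (2026) optimizes mean-square growth under repeated sampling. In these results the matrix that determines the optimal law is available to the sampler. We take the known optimal value as our benchmark and withhold that matrix.

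**Online variance reduction.** Borsos et al. (2018) learn importance-sampling probabilities over a fixed list of items from bandit feedback, with regret growing as $T^{2/3}$. Zhao et al. (2021) study a related problem in client sampling. We borrow the regret formulation from this literature. Our symmetric sampler also follows the template of Borsos et al., which mixes a regularized leader with uniform exploration. Here, however, the basis must be learned along with the probabilities, and the benchmark ranges over all bases. Our $\sqrt T$ rate uses superpositions of directions, which their feedback model does not provide. With fully observed gradients, minimizing $\operatorname{tr}(\Sigma X^{-1})$ online is closely related to full-matrix AdaGrad (Duchi et al. 2011).

**Learning matrices from sketches.** Azizyan et al. (2015) estimate a covariance matrix from nonadaptive Haar sketches, and the sample size $n^3/r^2$ already appears in their spectral-norm rates. Their sketches carry no cost, whereas ours must also be good gradient estimators. For bandit principal component analysis, whose loss is linear, Kotłowski and Neu (2019) measure off-diagonal entries with randomly signed sums of two current eigenvectors; see also Blanchard et al. (2026). We use a similar device. Our lower bounds combine the van Trees inequality (Gill and Levit 1995) with a bound on the trace of the Fisher information, as Barnes et al. (2020) do under communication constraints.

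**Notations.** The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout,
$$D=n^2/r^2,\qquad N=nD=n^3/r^2 .$$

## 3. Problem Formulation: Gradient Estimation from Sketches Alone

Let $G_1,\dots,G_T\in\mathbb R^{m\times n}$ be stochastic gradients, normalized so that $\|G_t\|_F\le1$. Each $G_t$ may depend arbitrarily on the earlier rounds, but it is fixed before the sampler makes its fresh random draw in round $t$.

**Definition 1.** In round $t$, a *linear sampler* uses its history, consisting of its earlier draws and sketches, to draw $V_t,W_t\in\mathbb R^{n\times r}$ with
$$\mathbb E[V_tW_t^\top\mid\text{history}]=I_n .$$
It observes only the sketch $G_tV_t$ and outputs $\hat G_t=G_tV_tW_t^\top$. It is *symmetric* if $W_t=V_t$ for all $t$.

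A symmetric sampler chooses in each round a law that is admissible in the sense of Li et al. They also allow the mean to be a positive multiple of $I_n$, which only rescales the second moments. Every linear sampler obtains its sketch by differentiating at $\Theta+BV_t^\top$, so the sketch and the projected activations have the same size in both classes.

We first recall the benchmark. For $\Sigma\succeq0$, let
$$\Phi(\Sigma)=\inf_{X\in\mathcal X}\operatorname{tr}(\Sigma X^{-1}),\qquad \mathcal X=\{X:\ 0\prec X\preceq I_n,\ \operatorname{tr}X\le r\}.$$
The function $\Phi$ is concave, positively homogeneous and increasing in the semidefinite order. It satisfies $\operatorname{tr}\Sigma\le\Phi(\Sigma)\le(n/r)\operatorname{tr}\Sigma$. For $\mu,\lambda>0$, put
$$\omega_\mu(\lambda)=\min_{0<x\le1}\Big(\frac\lambda x+\mu x\Big),\qquad\text{so that}\qquad \omega_\mu'(\lambda)=\max\{1,\sqrt{\mu/\lambda}\}.$$
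Given $H=\sum_i\lambda_iq_iq_i^\top\succ0$, define $\mu(H)$ and $X(H)$ by
$$\pi_i=\min\{1,\sqrt{\lambda_i/\mu(H)}\},\qquad \sum_i\pi_i=r,\qquad X(H)=\sum_i\pi_iq_iq_i^\top .\tag{1}$$

The next proposition restates the known optimum (Li et al. 2026, Bakong et al. 2026) in the form that we need.

**Proposition 1 (Known second moment).**

(a) *Let $R$ be a random $n\times n$ matrix of rank at most $r$ with $\mathbb ER=I_n$, and let $\Pi$ be the orthogonal projector onto its row space. Then $X=\mathbb E\Pi$ lies in $\mathcal X$, and $\mathbb E\operatorname{tr}(R^\top\Sigma R)\ge\operatorname{tr}(\Sigma X^{-1})$ for every $\Sigma\succeq0$.*

(b) *For $H\succ0$ and $\mu>0$, we have $\Phi(H)\ge\operatorname{tr}\omega_\mu(H)-\mu r$. When $\mu=\mu(H)$, both sides equal $\operatorname{tr}(HX(H)^{-1})$.*

The sampler of Li et al. attains this bound. Run with a matrix $H$, it draws an $r$-subset $J$ with $\Pr(j\in J)=\pi_j$ and takes $V=W=[q_j/\sqrt{\pi_j}]_{j\in J}$. Its second moment is $\operatorname{tr}(\Sigma X(H)^{-1})$, which equals $\Phi(\Sigma)$ when $H=\Sigma$. Hence $\Phi(\Sigma)$ is their optimal value $\Phi_{\min}$, and allowing $W\ne V$ gains nothing when $\Sigma$ is known.

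**Definition 2.** Let $\Sigma_t=G_t^\top G_t$ and $S=\sum_{t=1}^T\mathbb E\Sigma_t$. The *regret* of a sampler is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\|\hat G_t\|_F^2-\Phi(S).$$
The *minimax regrets* $\mathcal R_T^{\rm sym}$ and $\mathcal R_T^{\rm lin}$ are the infima of the worst-case regret over symmetric and over linear samplers.

Suppose that the $G_t$ are i.i.d. with mean $g$ and second moment $\Sigma$. Then $\Phi(S)=T\Phi(\Sigma)$ and $\mathbb E\|\hat G_t-g\|_F^2=\mathbb E\|\hat G_t\|_F^2-\|g\|_F^2$. So the regret is exactly the total MSE in excess of the optimum of Li et al. For a deterministic sequence, the benchmark is the best fixed law in hindsight.

Isotropic sampling has second moment $(n/r)\|G_t\|_F^2$. It gives the trivial bound
$$\mathcal R_T^{\rm lin}\le\mathcal R_T^{\rm sym}\le nT/r. \tag{2}$$

## 4. Tracking the Optimal Projector

Both of our samplers keep a matrix $H_t$ that stands in for the accumulated second moment, and both sample according to $X_t=X(H_t)$. From each sketch they form a symmetric unbiased estimate $\hat\Sigma_t$ of $\Sigma_t$. This estimate is generally indefinite, so we impose a floor $\gamma>0$:
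$$H_1=\gamma I_n,\qquad H_{t+1}=\big[H_t+\hat\Sigma_t\big]_\gamma . \tag{3}$$
Here $[\,\cdot\,]_\gamma$ raises every eigenvalue below $\gamma$ to $\gamma$.

Errors in weak directions matter more than errors in strong ones. If $H$ has eigenvalues $s_i^2$, with $s_i>0$, and $E$ has entries $E_{ij}$ in the eigenbasis of $H$, we therefore measure $E$ by
$$\|E\|_H^2=\sum_{i,j}\frac{E_{ij}^2}{s_is_j(s_i+s_j)} .$$
Let $\mathbb E_t$ denote expectation conditional on everything that precedes the draw in round $t$, including $G_t$.

**Proposition 2 (Tracking).** *Let $0<\gamma\le T/n$, and let $(\varphi,L)$ be either of the pairs*
$$\varphi_{\rm b}(x)=2-2\sqrt{\gamma/x},\quad L=1;\qquad\qquad \varphi_{\log}(x)=\log\frac x\gamma,\quad L=1+\log\frac T{n\gamma}.$$
*Put $a_t=\operatorname{tr}(\varphi'(H_t)\Sigma_t)$. Suppose that in every round*

- (A1) $\mathbb E_t\hat\Sigma_t=\Sigma_t$;
- (A2) $\|H_t^{-1/2}\hat\Sigma_tH_t^{-1/2}\|_2\le1/2$;
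- (A3) $\mathbb E_t\|\hat\Sigma_t\|_{H_t}^2\le\sqrt\gamma\,(a_t/12+n/T)$.

*Then*
$$\sum_{t=1}^T\mathbb Ea_t\le CnL,\qquad \sum_{t=1}^T\mathbb E\operatorname{tr}(\Sigma_tX_t^{-1})\le\Phi(S)+C\,\frac nr\sqrt{n\gamma T}\,L .$$

No eigengap or lower bound on the spectrum of $S$ is needed. The design problem is now to meet (A1)–(A3) with a small floor while adding little to the second moment of $\hat G_t$.

To draw subsets we use pivotal sampling, also called dependent rounding (Deville and Tillé 1998, Srinivasan 2001). Given $\pi\in[0,1]^n$ with $\sum_i\pi_i=r$, it returns a set $J$ with
$$|J|=r,\qquad \Pr(a\in J)=\pi_a,\qquad \Pr(a,b\in J)\le\pi_a\pi_b\quad(a\ne b).\tag{4}$$

## 5. The Minimax Cost of an Unknown Second Moment

In the algorithms below, $\lambda_i$, $q_i$ and $\pi_i$ refer to $H_t$ as in (1). Matrix entries are taken in the basis $(q_i)$.

### 5.1. Symmetric Projections

**Theorem 1 (Minimax regret of symmetric samplers).** *For all $m,T\ge1$ and $2\le r\le n/2$,*
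$$c\,\frac nr\min\{T,\ N^{1/3}T^{2/3}\}\ \le\ \mathcal R_T^{\rm sym}\ \le\ C\,\frac nr\min\{T,\ N^{1/3}T^{2/3}\}.$$
*The lower bound holds even for i.i.d. gradients of rank one.*

The upper bound comes from occasional uniform exploration in the current eigenbasis.

> **Algorithm 1 (Symmetric sampler, for $T\ge42N$).** Set $\theta=(N/T)^{1/3}$ and $\gamma=12D/\theta$. In round $t$:
>
> 1. With probability $1-\theta$, draw $J$ as in (4). Take $V_t=W_t=[q_j/\sqrt{\pi_j}]_{j\in J}$ and $\hat\Sigma_t=0$.
> 2. Otherwise, draw a uniform $r$-subset $J$ and take $V_t=W_t=\sqrt{n/r}\,[q_j]_{j\in J}$. The sketch reveals $(\Sigma_t)_{ij}$ for $i,j\in J$. Set
> $$(\hat\Sigma_t)_{ij}=\frac{(\Sigma_t)_{ij}\mathbf 1\{i,j\in J\}}{\theta\,b_{ij}},\qquad b_{ii}=\frac rn,\quad b_{ij}=\frac{r(r-1)}{n(n-1)}\ \ (i\neq j).$$
> 3. Update $H_t$ by (3).

**Proposition 3 (Construction).** *Algorithm 1 is a symmetric sampler. It satisfies (A1)–(A3) with $\varphi=\varphi_{\rm b}$, and*
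$$\mathbb E_t\|\hat G_t\|_F^2\le\operatorname{tr}(\Sigma_tX_t^{-1})+\theta n/r .$$

The exponent $2/3$ arises because a symmetric sampler observes the same subspace that it updates. To inspect a weak direction, it must take part of the rank budget away from the strong ones.

### 5.2. Separate Sketching and Lifting

Suppose instead that a randomly signed multiple of $q_i$ is added to a column of $V_t$, while $W_t$ is unchanged. The estimator stays unbiased and no rank is spent. The added variance is proportional to the energy of the gradient along $q_i$. It is therefore small in exactly the directions that the optimal law neglects.

**Theorem 2 (Minimax regret of linear samplers).** *For all $m,T\ge1$ and $2\le r\le n/2$,*
$$c\,\frac nr\min\{T,\ \sqrt{NT}\}\ \le\ \mathcal R_T^{\rm lin}\ \le\ C\,\frac nr\min\Big\{T,\ \sqrt{NT}\,\log\Big(e+\frac TN\Big)\Big\}.$$
*The lower bound holds even for i.i.d. gradients of rank one.*

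The construction probes weak directions often and with large amplitude, and strong directions rarely and with small amplitude. A single uniform variable switches all the probes. A pair of probes is thus active together with the smaller of their two probabilities, rather than with their product.

> **Algorithm 2 (Perturbed-sketch sampler, for $T\ge C_0N$).** Set $\theta=\sqrt{N/T}$, $\gamma=C_0D$ and $h=\max\{1,\lfloor r/4\rfloor\}$. In round $t$:
>
> 1. Put $p_i=\max\{\theta,\sqrt{\gamma/\lambda_i}\}$, $\ p_{ij}=\min\{p_i,p_j\}$ and $\alpha_i=\sqrt{Dp_i/\theta}$.
> 2. Call $j$ *frequent* if $\pi_j\ge r/(4n)$. Draw $J$ as in (4) and list it as $j_1,\dots,j_r$, with the frequent indices first. Let $\mathcal G$ be the event that $j_1,\dots,j_{2h}$ are all frequent, and let $\nu$ be its probability.
> 3. Draw, independently of $J$ and of each other: two uniform $h$-tuples $(i_1,\dots,i_h)$ and $(i_{h+1},\dots,i_{2h})$, each consisting of distinct indices; uniform signs $\varepsilon_1,\dots,\varepsilon_{2h}$; and $u$ uniform on $[0,1]$.
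> 4. Take $W_t=[q_{j_1},\dots,q_{j_r}]$ and $V_t=[v_1,\dots,v_r]$, where
> $$v_k=\frac{q_{j_k}}{\pi_{j_k}}+\varepsilon_k\alpha_{i_k}\mathbf 1\{u\le p_{i_k}\}\,q_{i_k}\quad(k\le2h),\qquad v_k=\frac{q_{j_k}}{\pi_{j_k}}\quad(k>2h).$$
> 5. From the columns $y_k=G_tv_k$ of the sketch, form
> $$\tilde\Sigma_t=\frac{n^2\,\mathbf 1_{\mathcal G}}{\nu h^2}\sum_{k=1}^h\sum_{l=h+1}^{2h}\frac{\varepsilon_k\varepsilon_l\,y_k^\top y_l\,\mathbf 1\{u\le p_{i_ki_l}\}}{\alpha_{i_k}\alpha_{i_l}\,p_{i_ki_l}}\;q_{i_k}q_{i_l}^\top .$$
> Set $\hat\Sigma_t=(\tilde\Sigma_t+\tilde\Sigma_t^\top)/2$ and update $H_t$ by (3).

The probability $\nu$ is easy to compute. If pivotal sampling processes the frequent indices first, the number of them selected is the floor or the ceiling of its mean.

**Proposition 4 (Construction).** *If the absolute constant $C_0\ge1$ is large enough, Algorithm 2 is a linear sampler. It satisfies (A1)–(A3) with $\varphi=\varphi_{\log}$, and*
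$$\mathbb E_t\|\hat G_t\|_F^2\le\operatorname{tr}(\Sigma_tX_t^{-1})+\frac nr\Big(\theta+\frac{\gamma a_t}\theta\Big).$$

**Remark 1.** For small $\epsilon$, consider the number of rounds needed to bring the average excess MSE below $\epsilon n/r$ in the worst case. It is of order $N/\epsilon^3$ for symmetric samplers. For linear samplers it lies between $cN/\epsilon^2$ and $CN\log^2(1/\epsilon)/\epsilon^2$. The horizon need not be known: $\Phi$ is superadditive, so the regret bounds add under restarts on doubling horizons.

Since the gradients may depend on earlier outputs, the upper bounds apply along a training trajectory.

**Corollary 1 (Gradient descent).** *Let $\mathcal L$ be bounded below with a $\beta$-Lipschitz gradient. Let $\Theta_{t+1}=\Theta_t-\eta\hat G_t$, where $G_t$ is conditionally unbiased for $\nabla\mathcal L(\Theta_t)$ and $\hat G_t$ comes from Algorithm 2. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(\Theta_t)\|_F^2\le\frac{\mathcal L(\Theta_1)-\inf\mathcal L}{\eta T}+\frac{\beta\eta}2\bigg[\Phi\Big(\frac ST\Big)+C\,\frac nr\sqrt{\frac NT}\,\log\Big(e+\frac TN\Big)\bigg].$$

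The leading noise term is the optimal value of Li et al. at the average second moment of the trajectory, which the sampler never sees.

## 6. Conclusion

The instance-dependent optimum for unbiased low-rank gradient estimation can be approached from the sketches alone. The total cost of learning grows as $T^{2/3}$ for symmetric projections. It grows as $\sqrt T$, up to a logarithm, once sketching and lifting are separated.

Some questions remain open. We do not know whether the logarithm in Theorem 2 is needed, and the upper bounds do not cover $r=1$. The analysis assumes bounded gradients and a fresh sketch in each round, so it does not cover lazy updates. Like the instance-dependent sampler of Li et al., both algorithms store and diagonalize an $n\times n$ matrix. We have not optimized the constants or run experiments.

## Appendix

### A. The Benchmark and the Tracking Bound

**Proof of Proposition 1.** (a) We have $R\Pi=R$, $0\preceq X\preceq I_n$ and $\operatorname{tr}X\le r$. If $Xv=0$, then $\Pi v=0$ almost surely, so $v=\mathbb E[R\Pi v]=0$. Hence $X\in\mathcal X$. For any $v$, the Cauchy–Schwarz inequality gives
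$$v^\top X^{-1}v=\mathbb E[v^\top R\,\Pi X^{-1}v]\le(\mathbb E\|R^\top v\|^2)^{1/2}(v^\top X^{-1}v)^{1/2}.$$
Thus $\mathbb E\|R^\top v\|^2\ge v^\top X^{-1}v$. Sum this over a spectral decomposition of $\Sigma$.

(b) Let $X\in\mathcal X$ and work in the eigenbasis of $H$. Since $(X^{-1})_{ii}\ge1/X_{ii}$ and $0<X_{ii}\le1$,
$$\operatorname{tr}(HX^{-1})\ge\sum_i\Big(\frac{\lambda_i}{X_{ii}}+\mu X_{ii}\Big)-\mu r\ge\operatorname{tr}\omega_\mu(H)-\mu r .$$
Both steps are equalities for $X=X(H)$ and $\mu=\mu(H)$. ∎

One Taylor estimate serves all the potentials used below.

**Lemma 1.** *Let $H\succeq\gamma I_n$, and let $E$ be symmetric with $\|H^{-1/2}EH^{-1/2}\|_2\le1/2$. Suppose that $f\in C^1[\gamma/2,\infty)$ satisfies $|f'(x)-f'(y)|\le A|x^{-1/2}-y^{-1/2}|$. Then*
$$\big|\operatorname{tr}f(H+E)-\operatorname{tr}f(H)-\operatorname{tr}(f'(H)E)\big|\le A\|E\|_H^2 .$$

**Proof.** Write $\operatorname{Rem}(f)$ for the expression inside the absolute value, and note that $H+E\succeq H/2$. The two functions $2A\sqrt x\pm f(x)$ have nonincreasing derivatives. Their trace functions are therefore concave and have nonpositive remainders. This gives $|\operatorname{Rem}(f)|\le-2A\operatorname{Rem}(\sqrt{\cdot}\,)$.

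Let $R_z=(H+zI)^{-1}$ for $z>0$. We use
$$\sqrt x=\frac1\pi\int_0^\infty\Big(1-\frac z{x+z}\Big)z^{-1/2}\,dz,$$
$$(H+E+zI)^{-1}=R_z-R_zER_z+R_zE(H+E+zI)^{-1}ER_z .$$
Since $(H+E+zI)^{-1}\preceq2R_z$,
$$-\operatorname{Rem}(\sqrt{\cdot}\,)\le\frac2\pi\int_0^\infty\sum_{i,j}\frac{E_{ij}^2\,z^{1/2}\,dz}{(s_i^2+z)^2(s_j^2+z)}=\sum_{i,j}\frac{E_{ij}^2}{s_i(s_i+s_j)^2}=\frac12\|E\|_H^2 .$$
The integral is evaluated by differentiating $\frac1\pi\int_0^\infty\frac{z^{1/2}dz}{(a+z)(b+z)}=\frac1{\sqrt a+\sqrt b}$ in $a$. The last equality symmetrizes in $i$ and $j$. ∎

On $[\gamma/2,\infty)$ we have $x^{-1/2}\le\sqrt{2/\gamma}$. The lemma therefore applies

- to $\varphi_{\rm b}$ and $\varphi_{\log}$ with $A=6/\sqrt\gamma$;
- to $\psi(x)=\gamma^2/x$ with $A=12\sqrt\gamma$;
- to $\omega_\mu$ with $A=\sqrt\mu$.

**Proof of Proposition 2.** Write $H_{t+1}=H_t+\hat\Sigma_t+K_t$, where $K_t\succeq0$ is the correction made by the floor. By (A2), $\|H_{t+1}\|_2\le\frac32\|H_t\|_2$, so all the variables below are bounded. Put $\mathcal A=\sum_t\mathbb Ea_t$. Since $\varphi'\le1/\gamma$ on $[\gamma,\infty)$ and $\operatorname{tr}\Sigma_t\le1$, we have $\gamma\mathcal A\le T$.

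*Step 1: the floor adds little.* For $0<x<\gamma$ we have $\psi(x)-\psi(\gamma)\ge\gamma-x$. Hence
$$\operatorname{tr}K_t\le\operatorname{tr}\psi(H_t+\hat\Sigma_t)-\operatorname{tr}\psi(H_{t+1}).$$
Apply Lemma 1 to $\psi$. The linear term has nonpositive conditional mean, by (A1) and $\psi'<0$. With (A3) we obtain
$$\mathbb E_t\operatorname{tr}K_t\le\operatorname{tr}\psi(H_t)-\mathbb E_t\operatorname{tr}\psi(H_{t+1})+\gamma a_t+12n\gamma/T .$$
Sum over $t$, using $\operatorname{tr}\psi(H_1)=n\gamma$. It follows that $\mathbb EH_{T+1}=S+B$, where $B=\gamma I_n+\sum_t\mathbb EK_t\succeq0$ satisfies
$$\operatorname{tr}B\le14n\gamma+\gamma\mathcal A\le15T. \tag{5}$$

Thus $\operatorname{tr}H_t$ is a nonnegative submartingale with $\mathbb E\operatorname{tr}H_{T+1}\le16T$. Let $M_t=\max_{s\le t}\operatorname{tr}H_s$ and $M=M_{T+1}$. Doob's maximal inequality gives $\Pr(M\ge x)\le16T/x$. So $M$ is stochastically dominated by $16T/U$, with $U$ uniform on $(0,1)$.

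*Step 2: the sum of the $a_t$.* Let $\Lambda_t=\operatorname{tr}\varphi(H_t)$, so that $\Lambda_t\ge0$ and $\Lambda_1=0$. As $\varphi$ is increasing, the floor can only increase this potential. Lemma 1, (A1) and (A3) give
$$\mathbb E_t[\Lambda_{t+1}-\Lambda_t]\ge a_t/2-6n/T. \tag{6}$$
For $\varphi_{\rm b}$ we have $\Lambda_{T+1}\le2n$. For $\varphi_{\log}$, concavity gives $\Lambda_{T+1}\le n\log(M/(n\gamma))$. In both cases the stochastic domination yields
$$\mathbb E\Lambda_{T+1}\le CnL,\qquad \mathbb E\big[\sqrt M\,(\Lambda_{T+1}+n)\big]\le C\sqrt T\,nL. \tag{7}$$
Summing (6) proves $\mathcal A\le CnL$. By (5), we also get $\operatorname{tr}B\le Cn\gamma L$.

*Step 3: the main potential.* Let $\mu_t=\mu(H_t)$, so that $\omega_{\mu_t}'(H_t)=X_t^{-1}$. By monotonicity of $\Phi$, Proposition 1(b) and Lemma 1,
$$\Phi(H_{t+1})\ge\operatorname{tr}\omega_{\mu_t}(H_t+\hat\Sigma_t)-\mu_tr\ge\Phi(H_t)+\operatorname{tr}(\hat\Sigma_tX_t^{-1})-\sqrt{\mu_t}\,\|\hat\Sigma_t\|_{H_t}^2 .$$
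Take expectations, sum over $t$, and apply Jensen's inequality to the concave function $\Phi$:
$$\sum_t\mathbb E\operatorname{tr}(\Sigma_tX_t^{-1})\le\Phi(S+B)+\sum_t\mathbb E\big[\sqrt{\mu_t}\,\|\hat\Sigma_t\|_{H_t}^2\big]. \tag{8}$$

By (1), $r\le\operatorname{tr}(H_t^{1/2})/\sqrt{\mu_t}$, and so $\sqrt{\mu_t}\le\sqrt{nM_t}/r$. By (A3) and (6),
$$\mathbb E_t\|\hat\Sigma_t\|_{H_t}^2\le\sqrt\gamma\,\big(\tfrac16\mathbb E_t[\Lambda_{t+1}-\Lambda_t]+2n/T\big).$$
The variable $M_t$ is known before round $t$ and is nondecreasing in $t$. Since $\Lambda_t\ge0$, summation by parts gives $\sum_t\sqrt{M_t}(\Lambda_{t+1}-\Lambda_t)\le\sqrt M\Lambda_{T+1}$. By (7), the last sum in (8) is therefore at most
$$\frac{\sqrt{n\gamma}}r\,\mathbb E\big[\sqrt M(\Lambda_{T+1}/6+2n)\big]\le C\,\frac nr\sqrt{n\gamma T}\,L .$$

*Step 4: removing $B$.* For $X\in\mathcal X$ and $0<\delta<1$, the matrix $(1-\delta)X+\delta(r/n)I_n$ lies in $\mathcal X$. Its inverse is at most $X^{-1}/(1-\delta)$, and also at most $nI_n/(\delta r)$. Hence
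$$\Phi(S+B)\le\inf_\delta\Big[\frac{\Phi(S)}{1-\delta}+\frac{n\operatorname{tr}B}{\delta r}\Big]=\Big(\sqrt{\Phi(S)}+\sqrt{n\operatorname{tr}B/r}\Big)^2 .$$
Since $\Phi(S)\le nT/r$ and $\operatorname{tr}B\le15T$, this is at most $\Phi(S)+C(n/r)\sqrt{T\operatorname{tr}B}$. The bound $\operatorname{tr}B\le Cn\gamma L$ completes the proof. ∎

### B. The Upper Bounds

In the next two proofs we fix a round, drop the index $t$, and take all expectations conditionally. We use $\operatorname{tr}\Sigma\le1$ and its consequences $\|\Sigma\|_2\le1$ and $\Sigma^2\preceq\Sigma$.

**Proof of Proposition 3.** Each branch of the algorithm has $\mathbb E[VV^\top]=I_n$. The second moments of the two branches are $\operatorname{tr}(\Sigma X^{-1})$ and $(n/r)\operatorname{tr}\Sigma$, which gives the stated bound. Condition (A1) holds because $b_{ij}=\Pr(i,j\in J)$ in the second branch.

Let $\kappa=n(n-1)/(r(r-1))$, so that $n/r\le\kappa\le2D$. Let $\Sigma_J$ be the principal submatrix of $\Sigma$ on $J$, padded with zeros. In the second branch,
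$$\theta\hat\Sigma=\kappa\Sigma_J-(\kappa-n/r)\operatorname{diag}(\Sigma_J).$$
This is a difference of two positive semidefinite matrices, each of norm at most $2D$. Thus $\|\hat\Sigma\|_2\le2D/\theta=\gamma/6$, which gives (A2).

Finally, $\mathbb E\hat\Sigma_{ij}^2\le(2D/\theta)\Sigma_{ij}^2$, and
$$\frac2{s_is_j(s_i+s_j)}\le(s_is_j)^{-3/2}\le\frac{s_i^{-3}+s_j^{-3}}2 .$$
Therefore
$$\mathbb E\|\hat\Sigma\|_H^2\le\frac D\theta\sum_i\frac{(\Sigma^2)_{ii}}{s_i^3}\le\frac\gamma{12}\operatorname{tr}(H^{-3/2}\Sigma)=\frac{\sqrt\gamma\,a}{12}.$$
This is (A3). ∎

**Proof of Proposition 4.** Here $a=\operatorname{tr}(H^{-1}\Sigma)$. The definitions give
$$\theta\le p_i\le1,\qquad \alpha_i\ge\frac nr,\qquad \frac1{s_i}\le\frac{p_i}{\sqrt\gamma},\qquad \sum_ip_i^2\Sigma_{ii}\le\theta^2+\gamma a,\qquad \frac r7\le h\le\frac r2 . \tag{9}$$
The expected number of indices in $J$ that are not frequent is at most $r/4$. If $\mathcal G$ fails, there are at least $r-2h+1\ge r/2$ of them. Markov's inequality gives $\nu\ge1/2$.

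*Mean and second moment.* The perturbations have mean zero given $J$, so $\mathbb E[VW^\top]=\sum_j\pi_j\,q_jq_j^\top/\pi_j=I_n$. As $W$ has orthonormal columns,
$$\mathbb E\|\hat G\|_F^2=\sum_k\mathbb E\|y_k\|^2=\sum_j\frac{\Sigma_{jj}}{\pi_j}+\frac{2h}n\sum_i\alpha_i^2p_i\Sigma_{ii}\le\operatorname{tr}(\Sigma X^{-1})+\frac rn\cdot\frac D\theta(\theta^2+\gamma a).$$
This is the stated bound.

*Condition (A1).* Fix $i,j$ and $k\le h<l\le2h$. The event $\{i_k=i,\ i_l=j,\ u\le p_{ij}\}$ has probability $p_{ij}/n^2$ and is independent of $J$ and the signs. On this event,
$$y_k^\top y_l=\frac{\Sigma_{j_kj_l}}{\pi_{j_k}\pi_{j_l}}+\varepsilon_k\frac{\alpha_i\Sigma_{ij_l}}{\pi_{j_l}}+\varepsilon_l\frac{\alpha_j\Sigma_{j_kj}}{\pi_{j_k}}+\varepsilon_k\varepsilon_l\,\alpha_i\alpha_j\Sigma_{ij}. \tag{10}$$
After multiplication by $\varepsilon_k\varepsilon_l$, only the last term has nonzero mean. Summing over the $h^2$ pairs $(k,l)$ gives $\mathbb E\tilde\Sigma_{ij}=\Sigma_{ij}$. The case $i=j$ is included, because the two tuples are independent.

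*Condition (A2).* We may assume that $\mathcal G$ holds. For $k\le2h$, let $\tilde v_k=\varepsilon_k\mathbf 1\{u\le p_{i_k}\}v_k/\alpha_{i_k}$. Collect these vectors into $\tilde V_1=[\tilde v_k]_{k\le h}$ and $\tilde V_2=[\tilde v_l]_{h<l\le2h}$. By (9), each of these matrices is a sum of two matrices with orthogonal columns, of lengths at most $4$ and $1$ respectively. So $\Gamma=\tilde V_1^\top\Sigma\tilde V_2$ has $\|\Gamma\|_2\le25$.

Let $P=\operatorname{diag}(p_i)$. The only entries of $P\tilde\Sigma P$ that can be nonzero are
$$(P\tilde\Sigma P)_{i_ki_l}=\frac{n^2}{\nu h^2}\,\Gamma_{kl}\max\{p_{i_k},p_{i_l}\}.$$
For $p,p'\in[0,1]$ we have $\max\{p,p'\}=1-\int_0^1\mathbf 1\{p<z\}\mathbf 1\{p'<z\}\,dz$. For each $z$, multiplying entrywise by the two indicators only deletes rows and columns. Hence the factor $\max\{p_{i_k},p_{i_l}\}$ at most doubles the spectral norm, and
$$\|P\tilde\Sigma P\|_2\le\frac{50n^2}{\nu h^2}\le4900D .$$
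Since $1/s_i\le p_i/\sqrt\gamma$, we get $\|H^{-1/2}\hat\Sigma H^{-1/2}\|_2\le4900/C_0$. This proves (A2) for $C_0\ge9800$.

*Condition (A3).* At most one pair $(k,l)$ contributes to each entry of $\tilde\Sigma$, and the four terms in (10) are orthogonal with respect to the signs. By (4) and the definition of a frequent index,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{k,l}\frac{\Sigma_{j_kj_l}^2}{\pi_{j_k}^2\pi_{j_l}^2}\Big]\le\sum_{b\ne b'\text{ frequent}}\frac{\Sigma_{bb'}^2}{\pi_b\pi_{b'}}\le16D\|\Sigma\|_F^2,$$
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{k,l}\frac{\Sigma_{ij_l}^2}{\pi_{j_l}^2}\Big]\le h\sum_{b\text{ frequent}}\frac{\Sigma_{ib}^2}{\pi_b}\le2n(\Sigma^2)_{ii}.$$
The third term of (10) is handled like the second. It follows that
$$\mathbb E\tilde\Sigma_{ij}^2\le\frac{Cn^2}{r^4p_{ij}}\bigg[\frac{D\|\Sigma\|_F^2}{\alpha_i^2\alpha_j^2}+\frac{n(\Sigma^2)_{ii}}{\alpha_j^2}+\frac{n(\Sigma^2)_{jj}}{\alpha_i^2}+r^2\Sigma_{ij}^2\bigg].$$

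By (9), the weight $1/(s_is_j(s_i+s_j))$ is at most $\gamma^{-3/2}p_ip_jp_{ij}$. Multiply by this weight and sum over $i$ and $j$. Using $\alpha_i^2=Dp_i/\theta$, $\ n^2/D=r^2$ and $p_ip_j\le(p_i^2+p_j^2)/2$, we obtain
$$\mathbb E\|\hat\Sigma\|_H^2\le\mathbb E\|\tilde\Sigma\|_H^2\le\frac{CD}{\gamma^{3/2}}\sum_i(\Sigma^2)_{ii}\,(\theta^2+2\theta p_i+p_i^2)\le\frac{4CD}{\gamma^{3/2}}(\theta^2+\gamma a).$$
Here $C$ does not depend on $C_0$. Since $\gamma=C_0D$ and $\theta^2=nD/T$, the right side equals
$$\sqrt\gamma\,\Big(\frac{4C}{C_0}\,a+\frac{4C}{C_0^2}\cdot\frac nT\Big).$$
This proves (A3) for large $C_0$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** If $T<42N$ in Theorem 1, or $T<C_0N$ in Theorem 2, then (2) suffices. Otherwise $n\gamma\le T$ for the corresponding algorithm, and Proposition 2 applies.

For Algorithm 1 we have $n\gamma T=12\theta^2T^2$ and $L=1$. Propositions 2 and 3 give
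$$\mathrm{Reg}_T\le C\,\frac nr\,\theta T=C\,\frac nrN^{1/3}T^{2/3}.$$
For Algorithm 2 we have $n\gamma=C_0N$ and $L\le2\log(e+T/N)$. Propositions 2 and 4 give
$$\mathrm{Reg}_T\le\frac nr\Big(C\sqrt{NT}\,L+\theta T+\frac{CNL}\theta\Big)\le C\,\frac nr\sqrt{NT}\,L .$$
Together with (2), these are the stated bounds. ∎

**Proof of Corollary 1.** Smoothness and unbiasedness give
$$\mathbb E\mathcal L(\Theta_{t+1})\le\mathbb E\mathcal L(\Theta_t)-\eta\,\mathbb E\|\nabla\mathcal L(\Theta_t)\|_F^2+\tfrac12\beta\eta^2\,\mathbb E\|\hat G_t\|_F^2 .$$
Sum over $t$, insert the regret bound for Algorithm 2, and use $\Phi(S)=T\Phi(S/T)$. ∎

### C. The Lower Bounds

**Proof of the lower bounds in Theorems 1 and 2.** In the instances below, half of the coordinates are active only in rare rounds and have an unknown covariance. We show that small regret requires estimating this covariance, and that the sketches contain too little information to do so.

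*Step 1: the instances.* Let $k=\lceil n/2\rceil$ and $d=\lfloor n/2\rfloor$, so that $k\ge r$ and $d\ge\max\{2,n/3\}$. Let $\mathcal Z$ be the Euclidean space of symmetric $d\times d$ matrices with zero diagonal. Its dimension is $d_0=d(d-1)/2\ge d^2/4$. Let $\mathcal K=\{\Delta\in\mathcal Z:\|\Delta\|_2\le1/2\}$.

Fix $\rho\in(0,1/4]$ and $\Delta\in\mathcal K$. Independently in each round, let $x_t$ be the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{3n}$, and let $b_t$ be an independent Bernoulli($\rho$) variable. Put
$$g_t=\operatorname{diag}\big(I_k,\ b_t(I_d+\Delta)\big)\,x_t .$$
Let $G_t$ have first row $g_t^\top$ and all other rows zero. Then $\|G_t\|_F\le3/2$. Rescaling by $2/3$ changes the regret only by the factor $4/9$, so we omit it. The second moment is
$$\Sigma=\frac1{3n}\operatorname{diag}\big(I_k,\ \rho(I_d+\Delta)^2\big).$$

Define
$$\kappa=\frac{r\sqrt\rho}{k+d\sqrt\rho},\qquad Z_*=\kappa(I_d+\Delta),\qquad X_*=\operatorname{diag}\Big(\frac\kappa{\sqrt\rho}I_k,\ Z_*\Big),\qquad \mu=\frac{(k+d\sqrt\rho)^2}{3nr^2}.$$
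Then $\operatorname{tr}X_*=r$, $\ X_*\in\mathcal X$ and $\Sigma=\mu X_*^2$. In particular $\Phi(\Sigma)\le\mu r$. The numbers $\kappa$ and $\mu$ do not depend on $\Delta$, and
$$\kappa d\le r\sqrt\rho,\qquad \mu\kappa d\ge\frac{n\sqrt\rho}{36\,r}. \tag{11}$$

*Step 2: the prior.* A standard Gaussian element of $\mathcal Z$ has expected spectral norm at most $C\sqrt d$ (Vershynin 2018, Section 4.4). Let $\phi$ be the centered Gaussian density on $\mathcal Z$ with covariance $(c_1/d)I$. For a small absolute constant $c_1$, it gives mass at least $1/2$ to $\{\|\Delta\|_2\le1/4\}$.

Choose a smooth function $\chi:\mathcal Z\to[0,1]$ that equals $1$ on this set, is supported in the interior of $\mathcal K$, and has $\|\nabla\chi\|_F\le8$. One obtains such a function by mollifying a piecewise linear function of $\|\Delta\|_2$. Draw $\Delta$ from the density $\varpi\propto\chi^2\phi$. Its Fisher information satisfies
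$$\mathcal J:=\int\frac{\|\nabla\varpi\|_F^2}\varpi\le2\int\Big\|2\nabla\chi-\frac d{c_1}\chi\Delta\Big\|_F^2\,\phi\le Cd^3 .$$
From now on the sampler is fixed, and expectations include the draw of $\Delta$. It is enough to bound the prior average $\overline{\mathrm{Reg}}$ of the regret from below.

*Step 3: regret controls estimation error.* Let $\Pi_t$ project onto the row space of $V_tW_t^\top$. In this proof, let $X_t$ be its conditional mean given the sampler's history, and let $Z_t$ be the lower $d\times d$ block of $X_t$. Both are functions of the history. By Proposition 1(a), the conditional excess second moment in round $t$ is at least $\mu[\operatorname{tr}(X_*^2X_t^{-1})-r]$.

Each diagonal block of $X_t^{-1}$ dominates the inverse of the corresponding block of $X_t$. Also, for $Y\succ0$ and symmetric $Y_*$,
$$\operatorname{tr}(Y_*^2Y^{-1})+\operatorname{tr}Y-2\operatorname{tr}Y_*=\|Y^{-1/2}(Y-Y_*)\|_F^2 .$$
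Apply this identity to both diagonal blocks, use $\operatorname{tr}X_t\le r=\operatorname{tr}X_*$, and discard the nonnegative contribution of the upper block. This gives
$$\operatorname{tr}(X_*^2X_t^{-1})-r\ge\|Z_t^{-1/2}(Z_t-Z_*)\|_F^2\ge\frac{\|Z_t-Z_*\|_*^2}{\operatorname{tr}Z_t},$$
where the last step uses $\|AB\|_*\le\|A\|_F\|B\|_F$.

Put $e_t=\|Z_t-Z_*\|_*/(\kappa d)$ and $\bar e=T^{-1}\sum_t\mathbb Ee_t$. Then
$$\operatorname{tr}Z_t\le\kappa d(1+e_t). \tag{12}$$
The function $e\mapsto e^2/(1+e)$ is convex and increasing. Jensen's inequality and (11) give
$$\overline{\mathrm{Reg}}\ge\frac{n\sqrt\rho}{36\,r}\,T\,\frac{\bar e^{\,2}}{1+\bar e}. \tag{13}$$

Let $\hat\Delta_t$ be a measurably chosen point of $\mathcal K$ nearest to $Z_t/\kappa-I_d$ in nuclear norm. Then $\|\hat\Delta_t-\Delta\|_*\le2de_t$ and $\|\hat\Delta_t-\Delta\|_2\le1$. Hence
$$\|\hat\Delta_t-\Delta\|_F^2\le2d\,e_t. \tag{14}$$

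*Step 4: the information in a sketch.* Enlarge the data to include all the sampler's draws and all the $b_t$. Let $U_t$ have orthonormal columns spanning the range of $V_t$. Let $s\le r$ be the number of these columns, and let $U_t'$ consist of the last $d$ rows of $U_t$. Observing the sketch is equivalent to observing $z_t=U_t^\top g_t$. Rounds with $b_t=0$ or $s=0$ contribute no factor depending on $\Delta$ to the likelihood.

In the remaining rounds, put
$$\Gamma=U_t^\top\operatorname{diag}\big(I_k,(I_d+\Delta)^2\big)U_t\succeq I_s/4,\qquad \ell=3n-s\ge10 .$$
By rotation invariance, $z_t$ has the law of $\Gamma^{1/2}\zeta/\sqrt{\|\zeta\|^2+\tau}$, where $\zeta\sim\mathcal N(0,I_s)$ and $\tau$ is an independent chi-squared variable with $\ell$ degrees of freedom. Its density is proportional to
$$(\det\Gamma)^{-1/2}\,(1-z^\top\Gamma^{-1}z)_+^{(\ell-2)/2},$$
which is continuously differentiable in $\Delta$. The gradient of the log density with respect to the matrix $(I_d+\Delta)^2$ is
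$$\Xi=\frac12F\Big[\frac{\ell-2}\tau\,\zeta\zeta^\top-I_s\Big]F^\top,\qquad F=U_t'\,\Gamma^{-1/2}.$$
We have $\mathbb E\tau^{-1}=1/(\ell-2)$, $\ \mathbb E\tau^{-2}=1/((\ell-2)(\ell-4))$ and $\mathbb E\|F\zeta\|^4\le3\|F\|_F^4$. Thus $\mathbb E\,\Xi=0$ and
$$\mathbb E\|\Xi\|_F^2\le\frac{3(\ell-2)}{4(\ell-4)}\|F\|_F^4\le16\|U_t'\|_F^4\le16\,r\,\|U_t'\|_F^2 .$$

The score with respect to $\Delta$ is the projection of $(I_d+\Delta)\Xi+\Xi(I_d+\Delta)$ onto $\mathcal Z$. Its norm is at most $3\|\Xi\|_F$. The scores of successive rounds are martingale differences, and $b_t$ is independent of $U_t$. So the expected squared norm $\mathcal I$ of the total score satisfies
$$\mathcal I\le144\,\rho\,r\sum_t\mathbb E\|U_t'\|_F^2. \tag{15}$$

Let $\mathrm{Lik}$ denote the likelihood. For fixed data, $\varpi\cdot\mathrm{Lik}$ is a compactly supported $C^1$ function of $\Delta$. Integration by parts gives
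$$\mathbb E\big\langle\hat\Delta_t-\Delta,\ \nabla\log(\varpi\cdot\mathrm{Lik})\big\rangle=d_0 .$$
The total score has mean zero given $\Delta$, so $\mathbb E\|\nabla\log(\varpi\cdot\mathrm{Lik})\|_F^2=\mathcal J+\mathcal I$. The Cauchy–Schwarz inequality now yields the van Trees bound $\mathbb E\|\hat\Delta_t-\Delta\|_F^2\ge d_0^2/(\mathcal J+\mathcal I)$. Combining it with (14) and $d\ge n/3$, we obtain
$$\bar e\ge\frac{c\,n^3}{n^3+\mathcal I}. \tag{16}$$

*Step 5: linear samplers.* Take $\rho=\min\{1/4,N/T\}$. Since $\|U_t'\|_F^2\le r$, (15) gives $\mathcal I\le144\rho r^2T\le144n^3$. Then $\bar e\ge c$ by (16), and (13) gives
$$\overline{\mathrm{Reg}}\ge c\,\frac nr\,T\sqrt\rho\ge c\,\frac nr\min\{T,\sqrt{NT}\}.$$
This proves the lower bound in Theorem 2.

*Step 6: symmetric samplers.* When $W_t=V_t$, the row space of $V_tW_t^\top$ is the range of $V_t$. Hence $\Pi_t=U_tU_t^\top$ and $\mathbb E\|U_t'\|_F^2=\mathbb E\operatorname{tr}Z_t$. By (11), (12) and (15),
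$$\mathcal I\le144\,\rho^{3/2}r^2\,T\,(1+\bar e).$$
Take $\rho=\min\{1/4,(N/T)^{2/3}\}$. Either $\bar e\ge1$, or $\mathcal I\le288n^3$ and (16) gives $\bar e\ge c$. In both cases (13) gives
$$\overline{\mathrm{Reg}}\ge c\,\frac nr\,T\sqrt\rho\ge c\,\frac nr\min\{T,N^{1/3}T^{2/3}\}.$$
This proves the lower bound in Theorem 1. ∎
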